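# Oracle inequalities and a conditional computational gap for Hüsler–Reiss block models

Claude

*Autonomous unpublished manuscript*

## Abstract

A block structure with $K$ clusters reduces the number of parameters of a Hüsler–Reiss precision matrix from order $d^2$ to order $K^2$. We study how much of this gain survives when the partition is unknown. We construct a rank-based, polynomial-time estimator whose only tuning parameter is the number $k$ of exceedances. Up to a universal constant, its expected Stein loss, truncated at one, is bounded by the best trade-off between the $K$-block approximation error and $\{K^2+d\min(K,\sqrt d)\}\log^2k/k$, plus two terms. One is a Wasserstein bias. The other accounts for the margins and is proportional to the largest eigenvalue of the precision matrix. No exact block structure, separation or balance is assumed. Exhaustive search improves the rate to $(K^2+d)\log^2k/k$ and adapts to any permutation symmetry. For well-conditioned block models with small bias, and sizes growing as powers of $d$, this second rate is minimax up to a factor $d^{o(1)}$. In the same setting, and under the bipartite planted clique conjecture, no polynomial-time estimator improves the first rate by a power of $d$.

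## 1 Introduction

The joint behaviour of large observations is commonly described by the multivariate Pareto limit of threshold exceedances (Rootzén and Tajvidi, 2006). The family of Hüsler and Reiss (1989) is the main parametric model for this limit. It can be indexed by a variogram $\Gamma$ or by a precision matrix $\Theta$, whose zeros encode extremal conditional independence (Engelke and Hitz, 2020; Hentschel et al., 2025). Both matrices have order $d^2$ entries and exceedances are scarce, so some structure is needed.

Capel et al. (2026) propose to assume that the variables fall into clusters within which they are interchangeable. They estimate $\Theta$ and the clusters with a Clusterpath penalty (Hocking et al., 2011; Touw et al., 2026), and their simulations show a clear gain. Their error bound, however, assumes an exact block structure with separated clusters, grows polynomially with $d$, and does not improve on the rate of the unpenalised estimator. They leave open the automatic choice of the regularisation and the treatment of approximate or hierarchical blocks. A more basic question also remains: how many exceedances does the block assumption save?

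Results outside extremes do not answer this question. Bunea et al. (2020) find the separation needed to recover the clusters of a block covariance matrix exactly, and Eisenach et al. (2020) base their inference on such a recovery. For networks on $d$ nodes, Gao et al. (2015) show that an unknown block structure costs $K^2+d\log K$ effective parameters. Luo and Gao (2024) show that low-degree polynomial estimators pay about $dK$ when $K\le\sqrt d$. These two results concern bounded matrices observed with independent errors. Here the errors are dependent, the loss is relative to a matrix that may be badly conditioned, and the margins are unknown.

We make three contributions. First, we show that a cross product of the two dissimilarities used by Capel et al. (2026) is exactly the loss incurred by swapping two variables. The resulting fusion penalty measures the distance to a block model, when that distance is small, up to universal constants.

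Second, we choose the weights of this penalty by a semidefinite program and prove an oracle inequality for the truncated Stein loss. It holds for every Hüsler–Reiss limit, with explicit terms for the tail approximation and the margins.

Third, we prove matching lower bounds for well-conditioned block models with small bias, when all sizes are powers of $d$. In that setting, the number of exceedances needed for consistency has the following polynomial order.

| Number of clusters | Any estimator | Polynomial-time estimators |
|---|---|---|
| $2\le K\le d^{1/2}$ | $d$ | $dK$ |
| $d^{1/2}\le K\le d^{3/4}$ | $K^2$ | $d^{3/2}$ |
| $d^{3/4}\le K\le d$ | $K^2$ | $K^2$ |

All upper bounds are unconditional. The lower bounds $dK$ and $d^{3/2}$ assume the bipartite planted clique conjecture.

Several tools are borrowed. The feasible set of our program is that of Peng and Wei (2007), also used by Bunea et al. (2020), with the usual $K$-median constraints added. The rounding is that of Kleinberg and Tardos (2002). Pairwise comparison of rows, which produces the term $d^{3/2}$, appears for networks in Zhang et al. (2017). Our reduction combines devices of Ma and Wu (2015), Brennan and Bresler (2019) and Kothari et al. (2023).

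Section 2 recalls the model, Section 3 presents the procedure and Section 4 states the guarantees. The proofs are in the Appendix.

## 2 Theoretical background

### 2.1 Notation

Let $d\ge3$, $V=\{1,\dots,d\}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The pseudo-inverse and pseudo-determinant of $M$ are $M^+$ and $|M|_+$. For $i\ne j$, put $u_{ij}=(e_i-e_j)/\sqrt2$. The matrix $T_{ij}=I-2u_{ij}u_{ij}^\top$ swaps coordinates $i$ and $j$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### 2.2 The Hüsler–Reiss precision matrix

Let $\mathcal{SP}_d$ be the set of symmetric positive semi-definite matrices whose kernel is spanned by $\mathbf 1$. A Hüsler–Reiss distribution with variogram $\Gamma^\star$ has precision matrix $\Theta^\star=(\Sigma^\star)^+\in\mathcal{SP}_d$, where $\Sigma^\star=-\Pi\Gamma^\star\Pi/2$.

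Let $X$ be in its domain of attraction, with continuous margins $F_i$, and put $Y_i=-\log\{1-F_i(X_i)\}$. Given $F_1(X_1)>1-q$, the vector $\Pi Y$ converges in law as $q\to0$ to $N(\mu^\star,\Sigma^\star)$, where $\mu^\star=-\Pi\Gamma^\star e_1/2$ (Engelke et al., 2015).

The matrix $\Theta^\star$ minimises $L(\Theta)=-\log|\Theta|_+-\frac12\operatorname{tr}(\Theta\Gamma^\star)$. This is the population version of the criterion that Capel et al. (2026) penalise and cross-validate. We measure errors by its excess, the Stein loss
$$\ell(\Theta)=L(\Theta)-L(\Theta^\star)=\operatorname{tr}H-\log|H|_+-(d-1),\qquad H=H(\Theta)=\Sigma^{\star1/2}\Theta\Sigma^{\star1/2}.$$
It equals twice the Kullback–Leibler divergence between $N(0,\Sigma^\star)$ and $N(0,\Theta^+)$.

Put $z=\|H-\Pi\|_F$. The inequality $h-1-\log h\ge(h-1)^2/\{2\max(1,h)\}$ gives $z^2\le2(1+z)\ell$. Hence
$$z\le2\ell+\sqrt{2\ell},\qquad\text{and}\qquad \ell\le\tfrac1{20}\ \Longrightarrow\ z\le\tfrac12,\quad z^2\le3\ell.\tag{1}$$
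A small loss thus controls $\|\Theta-\Theta^\star\|_F/\|\Theta^\star\|$ and the relative error of every variogram entry.

### 2.3 Hüsler–Reiss block model

A matrix is *block-structured* with respect to a partition $\mathcal C$ of $V$ if it is invariant under all permutations within clusters. This is equivalent to the definition of Capel et al. (2026). Let $\ell(\mathcal C)$ be the smallest loss of such a matrix in $\mathcal{SP}_d$. Let $\ell_K$ be the minimum of $\ell(\mathcal C)$ over partitions with at most $K$ clusters. Thus $\ell_K=0$ for an exact $K$-block model.

More generally, for a group $\mathcal G$ of permutations of $V$, let $\ell(\mathcal G)$ be the smallest loss of a $\mathcal G$-invariant matrix. The number of parameters of this model is the number $m(\mathcal G)$ of orbits of $\mathcal G$ on unordered pairs. For a partition into $K$ clusters it is at most $K(K+1)/2$.

## 3 A fusion procedure with learned weights

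### 3.1 The dissimilarity measure

Capel et al. (2026) use $\sum_{l\ne i,j}(\Theta_{il}-\Theta_{jl})^2$ in their penalty and the same expression in $\Gamma$ in their weights. We use the cross product
$$\delta_{ij}=\frac14\sum_{l\ne i,j}(\Gamma^\star_{il}-\Gamma^\star_{jl})(\Theta^\star_{il}-\Theta^\star_{jl}),\qquad\delta_{ii}=0.$$

**Proposition 1.** *For $i\ne j$ and $u=u_{ij}$,*
$$\delta_{ij}=(u^\top\Sigma^\star u)(u^\top\Theta^\star u)-1=\tfrac14\,\ell(T_{ij}\Theta^\star T_{ij}).$$
*In particular $\delta_{ij}\ge0$, with equality if and only if swapping $i$ and $j$ leaves $\Theta^\star$ unchanged.*

For a matrix of weights $Z$, define the fusion penalty $\Phi(Z)=\sum_{i,j}Z_{ij}\delta_{ij}$. A partition $\mathcal C$ has weights $Z^{\mathcal C}_{ij}=1/|I|$ if $i$ and $j$ lie in the same cluster $I$, and zero otherwise.

**Proposition 2.** *Let $\Theta^\star\in\mathcal{SP}_d$ be arbitrary.*

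*(i) If $\mathcal C$ is the partition into the fibres of a map $\pi:V\to V$, then $\ell(\mathcal C)\le34\sum_i\delta_{i\pi(i)}$.*

*(ii) If $\ell(\mathcal C)\le1/20$, then $\Phi(Z^{\mathcal C})\le7\ell(\mathcal C)$.*

Taking the best centre of each cluster in (i) gives $\ell(\mathcal C)\le34\,\Phi(Z^{\mathcal C})$. Finding an accurate block approximation is therefore a $K$-medoids problem for $\delta$, with constants that depend neither on $d$ nor on the spectrum of $\Theta^\star$.

### 3.2 Algorithmic details

We observe $2n$ independent copies of $X$ and split them into two halves of size $n$. Fix $3\le k\le n/8$.

**Variogram step.** Within each half, let $R_{ti}$ be the rank of observation $t$ in coordinate $i$, the largest value having rank one. Put $\hat Y_{ti}=\sum_{j=R_{ti}}^n1/j$. For half $h=1,2$, let $\hat\Sigma_h$ be the sample covariance matrix, with divisor $k$, of the $k+1$ vectors $\Pi\hat Y_t$ with $R_{t1}\le k+1$.

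The matrix $\hat\Gamma_h$ with off-diagonal entries $2u_{ij}^\top\hat\Sigma_hu_{ij}$ and zero diagonal is a version of the empirical variogram of Engelke and Volgushev (2022), rooted at the first variable. Let $\hat L_h$ be $L$ with $\hat\Gamma_h$ in place of $\Gamma^\star$. If some $\hat\Sigma_h$ has rank less than $d-1$, return $\Pi$. Otherwise put $\hat\Theta_2=\hat\Sigma_2^+$ and
$$\hat\delta_{ij}=\frac14\sum_{l\ne i,j}\{(\hat\Gamma_1)_{il}-(\hat\Gamma_1)_{jl}\}\{(\hat\Theta_2)_{il}-(\hat\Theta_2)_{jl}\}.$$

**Weight step.** For each $K=1,\dots,d$, let $\hat Z^K$ minimise $\hat\Phi(Z)=\sum_{i,j}Z_{ij}\hat\delta_{ij}$, to accuracy $1/k$, over
$$\mathcal Z_K=\{Z=Z^\top\succeq0:\ Z\mathbf 1=\mathbf 1,\ \operatorname{tr}Z=K,\ 0\le Z_{ij}\le Z_{jj}\text{ for all }i,j\}.$$
This set contains $Z^{\mathcal C}$ for every partition with $K$ clusters.

**Cluster fusion step.** Given $Z=\hat Z^K$, perform $\lceil K\log(4d)\rceil$ independent rounds. In each round, draw $j$ with probability $Z_{jj}/K$ and an independent $U$ uniform on $(0,1)$. Set $\pi(i)=j$ for every unassigned $i$ with $Z_{ij}\ge UZ_{jj}$. After the last round, set $\pi(i)=i$ for the remaining variables. The fibres of $\pi$ form a candidate partition. Repeat this $\lceil\log_2k\rceil$ times for each $K$.

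**Refitted estimator.** For a candidate $\mathcal C$, average the off-diagonal entries of $\hat\Gamma_1$ over each block, and let $\hat\Theta_{\mathcal C}$ be the precision matrix of the resulting variogram. The estimator $\hat\Theta$ is the matrix $\hat\Theta_{\mathcal C}$ with the smallest value of $\hat L_2$.

The procedure takes time polynomial in $n$ and $d$.

As a benchmark, we also define an exhaustive estimator. For each permutation group $\mathcal G$, obtain $\hat\Theta_{\mathcal G}$ by averaging $\hat\Gamma_1$ over the orbits of $\mathcal G$. Let $\hat\Theta^{\rm ex}$ minimise $\hat L_2$ among all these matrices.

## 4 Statistical framework

### 4.1 Error of the tail approximation

Let $\nu_q$ be the law of $\Theta^{\star1/2}(Y-\mu^\star)$ given $F_1(X_1)>1-q$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. Define
$$\beta=\sup_{k/(4n)\le q\le4k/n}\mathsf W_2\{\nu_q,N(0,\Pi)\},\qquad\eta=\beta^2+\|\Theta^\star\|\,\frac{d\log n}{k}.$$
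The bias $\beta$ involves all $d$ coordinates jointly, unlike the trivariate second-order condition of Capel et al. (2026). It is explicit for max-stable data, which they use in their simulations.

**Proposition 3.** *If $X$ has the max-stable Hüsler–Reiss copula, then $\beta^2\le56\,\|\Theta^\star\|\,(k/n)\sum_ie^{\Gamma^\star_{1i}}$.*

The second term of $\eta$ comes from the ranks. It disappears if the margins are known and $Y$ replaces $\hat Y$. If $\Sigma^\star\succeq\sigma^2\Pi$, as in a factor model with idiosyncratic variances at least $\sigma^2$, it is at most $d\log n/(\sigma^2k)$, however strong the factors are. It becomes large when some variables are almost completely dependent.

### 4.2 Oracle inequalities

**Theorem 1 (Polynomial time).** *Let $X$ have continuous margins and lie in the domain of attraction of any Hüsler–Reiss distribution. For $3\le k\le n/8$,*
$$\mathbb E\min\{1,\ell(\hat\Theta)\}\le C\min_{1\le K\le d}\Big[\ell_K+\frac{\{K^2+d\min(K,\sqrt d)\}\log^2k}{k}\Big]+C\eta.$$

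The estimator thus selects the amount of fusion by itself, and it adapts to approximate blocks. The clusters may have any sizes and may be arbitrarily close to each other.

**Theorem 2 (Exhaustive search).** *Under the same conditions,*
$$\mathbb E\min\{1,\ell(\hat\Theta^{\rm ex})\}\le C\min_{\mathcal G}\Big[\ell(\mathcal G)+\frac{m(\mathcal G)+d\log^2k}{k}\Big]+C\eta,$$
*where the minimum is over all permutation groups on $V$. In particular, for every $K$, the risk is at most $C\{\ell_K+(K^2+d\log^2k)/k+\eta\}$.*

Averaging over a known group was studied by Shah and Chandrasekaran (2012). Theorem 2 bounds the price of not knowing the group. It covers, for instance, a hierarchy in which sibling subtrees are interchangeable, or stationarity on a circle with an unknown ordering of the sites.

### 4.3 Lower bounds

Let $d\to\infty$ with
$$K=\max(2,\lfloor d^\kappa\rfloor),\qquad k=\lfloor d^a\rfloor,\qquad n=\lfloor d^{a'}\rfloor,\tag{2}$$
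for fixed rational numbers $0\le\kappa\le1$ and $0<a<a'$. Let $\mathcal P_K$ be the class of laws as in Theorem 1 for which $\ell_K=0$, the non-zero eigenvalues of $\Theta^\star$ lie in $[1/2,2]$, and $\beta^2\le1/k$. On this class $\eta\le Cd\log n/k$. Write $\mathcal R(\tilde\Theta)=\sup_{\mathcal P_K}\mathbb E\min\{1,\ell(\tilde\Theta)\}$.

**Theorem 3 (Statistical limit).** *Under (2), for all large $d$, every estimator satisfies*
$$\mathcal R(\tilde\Theta)\ge c\min\Big\{1,\ \frac{K^2+d}{k}\,e^{-(\log d)^{2/3}}\Big\}.$$

In the bipartite planted clique problem, one observes an $m_1\times m_2$ matrix of independent fair bits. Under the alternative, a uniformly chosen $s\times t$ submatrix has been set to one. We assume a weak form of the conjecture for this problem in Brennan and Bresler (2020, Conjecture 2.3). Throughout, algorithms may use real arithmetic and draw uniform and Gaussian variables.

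**Assumption 1.** Suppose that $m_1,m_2\to\infty$ are polynomially related, and that $s\le m_1^{1/2-\nu}$ and $t\le m_2^{1/2-\nu}$ for some $\nu>0$. Then no randomised polynomial-time test has both error probabilities tending to zero.

**Theorem 4 (Computational limit).** *Let Assumption 1 and (2) hold with $a\ge1$, and let $\epsilon>0$. No randomised polynomial-time estimator satisfies*
$$\inf_{\mathcal P_K}\ \mathbb P\Big[\ell(\tilde\Theta)\le\min\Big\{\frac1{20},\ \frac{d^{1-\epsilon}\min(K,\sqrt d)}{k}\Big\}\Big]\longrightarrow1.$$

Theorems 1–4 and Markov's inequality give the following summary.

**Corollary 1.** *Let (2) hold.*

*(i) The minimax risk over $\mathcal P_K$ is $d^{o(1)}\min\{1,(K^2+d)/k\}$. Uniform consistency is possible if $a>\max(2\kappa,1)$ and impossible if $a<\max(2\kappa,1)$.*

*(ii) The estimator $\hat\Theta$ has risk at most $d^{o(1)}\min[1,\{K^2+d\min(K,\sqrt d)\}/k]$. It is uniformly consistent if $a>\max\{2\kappa,1+\min(\kappa,1/2)\}$. Under Assumption 1, no polynomial-time estimator improves this risk bound by a power of $d$, and none is uniformly consistent if $a$ is below this threshold.*

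Theorem 4 applies to any polynomial-time implementation of the Clusterpath procedure, whatever its weights and tuning. For $K\le\sqrt d$, the cost $dK$ is the order of the number of parameters of an unrestricted $K$-factor model. Under Assumption 1, efficient methods cannot improve on that count by a power of $d$ in the worst case.

## 5 Conclusion

For well-conditioned models with small bias, block structure lowers the required number of exceedances from $d^2$ to about $K^2+d$. A fusion procedure with learned weights needs about $K^2+d\min(K,\sqrt d)$, and it tolerates approximate blocks. Under the bipartite planted clique conjecture, the difference cannot be removed in polynomial time.

Our bounds are informative only when $k$ exceeds $d$, which Theorem 3 shows to be essentially necessary for this loss. The loss per variable when $k<d$, the exact logarithmic factors and the numerical behaviour of the procedure are not studied here.

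## Appendix: Proofs

We drop the stars from $\Gamma^\star,\Sigma^\star,\Theta^\star,\mu^\star$. Matrices that annihilate $\mathbf 1$ are viewed as operators on $\mathbf 1^\perp$, where $\Pi$ is the identity.

### A.1 Proof of Proposition 1

Let $\Gamma'$ be symmetric with zero diagonal, let $\Sigma'=-\Pi\Gamma'\Pi/2$, and let $\Theta'$ be symmetric with zero row sums. Write $u=u_{ij}$ and $\Delta M=M-T_{ij}MT_{ij}$. Expanding $T_{ij}=I-2uu^\top$ gives
$$\operatorname{tr}(\Delta\Sigma'\,\Delta\Theta')=8u^\top\Sigma'\Theta'u-8(u^\top\Sigma'u)(u^\top\Theta'u).$$
The left side also equals $-\frac12\operatorname{tr}(\Delta\Gamma'\,\Delta\Theta')$. Computing this trace entrywise yields
$$\frac14\sum_{l\ne i,j}(\Gamma'_{il}-\Gamma'_{jl})(\Theta'_{il}-\Theta'_{jl})=(u^\top\Sigma'u)(u^\top\Theta'u)-u^\top\Sigma'\Theta'u.\tag{3}$$
The choice $(\Gamma',\Theta')=(\Gamma,\Theta)$ gives the first equality. A swap preserves the pseudo-determinant, so $\ell(T_{ij}\Theta T_{ij})=\operatorname{tr}(T_{ij}\Theta T_{ij}\Sigma)-(d-1)=4\delta_{ij}$. ∎

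We record some consequences. For a pair with vector $u$ and dissimilarity $\delta$, let $x$ and $y$ be the unit vectors along $\Sigma^{1/2}u$ and $\Theta^{1/2}u$. Put $\gamma=\sqrt{1+\delta}$, so that $x^\top y=1/\gamma$.

By Cauchy–Schwarz, $(u^\top\Sigma^{1/2}u)(u^\top\Theta^{1/2}u)\ge1$. Hence $(u^\top x)(u^\top y)\ge1/\gamma$, and each factor is at least $1/\gamma$. Since $2(1-1/\gamma)\le2\delta/\gamma^2$, expanding the squares gives
$$|x-y|,\ |x-u|,\ |y-u|\le\frac{\sqrt{2\delta}}\gamma,\qquad|\gamma x-y|=|\gamma y-x|=\sqrt\delta,\qquad\|\gamma xy^\top-uu^\top\|_F\le\sqrt\delta.\tag{4}$$

### A.2 Proof of Proposition 2

**Part (i).** For a cluster $I$, let $Q_I$ project onto the vectors supported on $I$ with zero sum. Put $Q=\sum_IQ_I$ and $P=\Pi-Q$. Given numbers $s_I>0$, let $D=\sum_Is_IQ_I$. The matrix $\Theta'=(D+P\Sigma P)^+$ is block-structured and belongs to $\mathcal{SP}_d$.

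By the Schur complement formula, $|\Sigma|_+=|P\Sigma P|_+/|Q\Theta Q|_+$. Using $\log h\le h-1$, we get
$$\ell(\Theta')=\operatorname{tr}(D^+\Sigma)-\operatorname{tr}Q+\log|D^{1/2}\Theta D^{1/2}|_+\le\sum_I\operatorname{tr}(Q_IB_{s_I}),\tag{5}$$
where $B_s=\Sigma/s+s\Theta-2\Pi\succeq0$.

Singletons contribute nothing to (5). Fix a fibre $I=\pi^{-1}(j)$ with $|I|\ge2$, and let $I'=I\setminus\{j\}$. For $i\in I'$, attach the index $i$ to the quantities $u,x,y,\gamma,\delta$ of the pair $(i,j)$. Put $\alpha_i=u_i^\top\Sigma u_i$ and $\theta_i=u_i^\top\Theta u_i$, and denote averages over $I'$ by bars.

Since $v^\top Q_Iv\le\sum_{i\in I}(v_i-v_j)^2$, we have $Q_I\preceq2\sum_{I'}u_iu_i^\top$. With $s_I=(\bar\alpha/\bar\theta)^{1/2}$, this gives
$$\operatorname{tr}(Q_IB_{s_I})\le4|I'|\{(\bar\alpha\bar\theta)^{1/2}-1\}.\tag{6}$$

For $i\ne l$ in $I'$ we have $u_i^\top u_l=1/2$, so $x_i^\top y_l=1/(2\sqrt{\alpha_i\theta_l})$. Moreover,
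$$|x_i^\top y_l-x_l^\top y_i|\le|x_i-y_i|+|x_l-y_l|,\qquad\sqrt{\alpha_i\theta_l}\sqrt{\alpha_l\theta_i}=\gamma_i\gamma_l.$$
Together with (4), these relations give
$$\big(\sqrt{\alpha_i\theta_l}-\sqrt{\alpha_l\theta_i}\big)^2\le16(\delta_i\gamma_l^2+\delta_l\gamma_i^2).$$
As $2\gamma_i\gamma_l\le2+\delta_i+\delta_l$, it follows that
$$\alpha_i\theta_l+\alpha_l\theta_i\le2+17(\delta_i+\delta_l)+32\delta_i\delta_l.$$
This also holds for $i=l$. Averaging over $i$ and $l$ yields $\bar\alpha\bar\theta\le1+17\bar\delta+16\bar\delta^2\le(1+17\bar\delta/2)^2$. The right side of (6) is thus at most $34\sum_{I'}\delta_i$, and (5) concludes.

**Part (ii).** Let $\Theta_0$ attain $\ell(\mathcal C)$. The matrix $M=\Theta_0^{1/2}\Sigma\Theta_0^{1/2}$ has the same eigenvalues as $H(\Theta_0)$. Put $B=M+M^+-2\Pi\succeq0$. By (1), $\operatorname{tr}B\le2z^2\le6\ell(\mathcal C)\le0.3$.

If $i$ and $j$ share a cluster, $u=u_{ij}$ is an eigenvector of $\Theta_0$. Hence
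$$1+\delta_{ij}=(u^\top Mu)(u^\top M^+u)\le(1+u^\top Bu/2)^2\le1+1.075\,u^\top Bu.$$
For every $Z\in\mathcal Z_K$,
$$\sum_{i\ne j}Z_{ij}u_{ij}u_{ij}^\top=I-Z\preceq I.\tag{7}$$
Therefore $\Phi(Z^{\mathcal C})\le1.075\operatorname{tr}B\le7\ell(\mathcal C)$. ∎

### A.3 Proof of Proposition 3

Take unit Fréchet margins and write $X$ as the componentwise maximum of a Poisson process. Let $\psi$ be the point attaining the maximum in coordinate one, and let $X'$ be the maximum of the other points. Given $X_1$, the vector $\Pi\log\psi$ has law $N(\mu,\Sigma)$, and the other points form an independent copy of the process restricted to first coordinates below $X_1$ (Dombry et al., 2016). In particular, $\mathbb P(1+X_i'>w\mid\psi)\le2/w$ for all $w>0$.

Since $X_i\le e^{Y_i}\le X_i+1$, we have $0\le Y_i-\log\psi_i\le\log\{1+(1+X_i')/\psi_i\}$. Thus
$$\mathbb E\{(Y_i-\log\psi_i)^2\mid\psi\}\le\frac4{\psi_i}\int_0^\infty\frac{\log(1+w)}{w(1+w)}\,dw\le\frac7{\psi_i}.$$
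Finally, $\mathbb E(1/\psi_i\mid X_1)=e^{\Gamma_{1i}}/X_1$, and $1/X_1\le2q\le8k/n$ on the conditioning event. Summing over $i$ and multiplying by $\|\Theta\|$ gives the result. ∎

### A.4 Proof of Theorems 1 and 2

Both theorems are trivial unless the minimum on their right side is below a small universal constant. We therefore assume $d\log^2k\le ck$ throughout this subsection.

**Lemma 1.** *On an extended probability space,*
$$\Theta^{1/2}\hat\Sigma_h\Theta^{1/2}=(G_h+D_h)^\top(G_h+D_h)/k,\qquad h=1,2,$$
*where $G_h$ has $k$ independent $N(0,\Pi)$ rows, $D_h\mathbf 1=0$, and the pairs $(G_1,D_1)$ and $(G_2,D_2)$ are independent. Moreover, $f_h=\|D_h\|_F/\sqrt k$ satisfies $\mathbb E\min(1,f_h^2)\le C(\eta+1/k)$.*

*Proof.* We treat the halves separately. The $R$-th largest of $n$ standard exponential variables has mean $\sum_{j=R}^n1/j$ and variance $\sum_{j=R}^n1/j^2$. Summing over ranks and coordinates gives
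$$\mathbb E\sum_{t=1}^n|\hat Y_t-Y_t|^2\le d(1+\log n).$$

Let $1-\hat q$ be the $(k+2)$-th largest value of $F_1(X_{t1})$. By Chernoff's bound, the event $\mathcal E=\{k/(4n)\le\hat q\le4k/n\}$ has probability at least $1-2e^{-ck}$. Given $\hat q$ and the selected indices, the $k+1$ selected vectors $\Theta^{1/2}(Y_t-\mu)$ are independent with law $\nu_{\hat q}$. Couple each of them optimally, and independently of the others, with a vector $g_t\sim N(0,\Pi)$. The errors $\Theta^{1/2}(\hat Y_t-\mu)-g_t$ then have total expected squared norm on $\mathcal E$ at most
$$2(k+1)\beta^2+2\|\Theta\|d(1+\log n).$$
To obtain $G_h$ and $D_h$, multiply the matrix of the $g_t$ and the matrix of the errors by a $k\times(k+1)$ matrix whose rows are orthonormal and sum to zero. ∎

Put $W_h=G_h^\top G_h/k$. With probability at least $1-1/k$, both matrices satisfy $\|W_h-\Pi\|\le C\sqrt{d\log k/k}$ (Vershynin, 2018, Theorem 4.6.1). This event is included in those of the next two lemmas.

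**Lemma 2.** *With probability at least $1-C/k$, the following holds. If $f_1,f_2\le c$, then for all $K$ and all $Z\in\mathcal Z_K$,*
$$\Phi(\hat Z^K)\le3\Phi(Z)+C\Big\{\frac{d\min(K,\sqrt d)\log^2k}{k}+f_1^2+f_2^2\Big\}.$$

*Proof.* **Decomposition.** Let $a_1=\operatorname{tr}W_1/(d-1)$ and $a_2=\operatorname{tr}W_2^+/(d-1)$. The matrices $A_1=W_1/a_1-\Pi$ and $A_2=W_2^+/a_2-\Pi$ have zero trace and rotation-invariant laws. Define $E_1$ and $E_2$ by
$$\hat\Sigma_1=a_1\Sigma^{1/2}(\Pi+A_1+E_1)\Sigma^{1/2},\qquad\hat\Sigma_2^+=a_2\Theta^{1/2}(\Pi+A_2+E_2)\Theta^{1/2}.$$
On the event above, $a_h\in[1/2,2]$ and $\|A_h\|\le\varepsilon:=C\sqrt{d\log k/k}\le1$. If also $f_h\le c$, then $\hat\Sigma_h$ has rank $d-1$ and $\|E_h\|_F\le Cf_h$.

**Concentration.** For a $\lambda$-Lipschitz function on $SO(p)$, a deviation $t$ above the mean has Haar probability at most $\exp\{-(p-2)t^2/(24\lambda^2)\}$ (Meckes, 2019, Theorem 5.17). If $\Lambda$ is diagonal with zero trace, the map $O\mapsto\operatorname{tr}(O\Lambda O^\top M)$ has mean zero and Lipschitz constant at most $2\|\Lambda\|\|M\|_F$.

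Condition on the spectrum of $A_h$ and on the other half of the sample. For any $M$ determined by that other half, we obtain on $\{\|A_h\|\le\varepsilon\}$ that
$$|\operatorname{tr}(A_hM)|\le r\|M\|_F,\qquad r=C\log k/\sqrt k,\tag{8}$$
except with probability $k^{-4}$. When $d\le4$, this follows directly from Cauchy–Schwarz. We use (8) for at most $8d^2$ matrices, so a union bound applies.

**One pair.** Use the notation of (4) and write $\tilde A_h=A_h+E_h$. By (3),
$$\frac{\hat\delta}{a_1a_2}=\delta+\gamma x^\top\tilde A_1(\gamma x-y)+\gamma y^\top\tilde A_2(\gamma y-x)+\gamma^2(x^\top\tilde A_1x)(y^\top\tilde A_2y)-\gamma x^\top\tilde A_1\tilde A_2y.$$
Put $\rho=r+|E_1u|+|E_2u|$ and $\zeta=r+\|E_1\|+\|E_2\|$. For small enough constants $c$, we have $\rho\le\zeta\le1/50$. By (4) and $\gamma\le1+\sqrt\delta$, both $\gamma(r+|E_1x|)$ and $\gamma(r+|E_2y|)$ are at most $\omega:=\rho+3\zeta\sqrt\delta$.

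By (8) and (4), each of the two linear terms is at most $\omega\sqrt\delta$ in absolute value, and the product term is at most $\omega^2$. For the last term, (8) gives
$$\gamma|x^\top(\tilde A_1\tilde A_2-A_1A_2)y|\le\gamma\,(r|E_1x|+r|E_2y|+|E_1x||E_2y|)\le\omega^2,$$
$$|\gamma x^\top A_1A_2y-u^\top A_1A_2u|=|\operatorname{tr}\{A_2(\gamma yx^\top-uu^\top)A_1\}|\le r\varepsilon\sqrt\delta\le\omega\sqrt\delta.$$
Altogether,
$$\Big|\frac{\hat\delta}{a_1a_2}-\delta+u^\top A_1A_2u\Big|\le3\omega\sqrt\delta+2\omega^2\le\frac\delta2+13\rho^2.\tag{9}$$

**Summation.** Let $Z\in\mathcal Z_K$. By (7),
$$\sum_{i\ne j}Z_{ij}\rho_{ij}^2\le3(dr^2+\|E_1\|_F^2+\|E_2\|_F^2),\qquad\sum_{i\ne j}Z_{ij}u_{ij}^\top A_1A_2u_{ij}=\operatorname{tr}(A_1A_2)-\operatorname{tr}(A_1A_2Z).$$
The matrix $Z$ has nuclear norm $K$, and its entries are non-negative with sum $d$. We also have $\|A_1A_2\|\le\varepsilon^2$, and (8) bounds each entry of $A_1A_2$ by $r\varepsilon$. Hence
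$$|\operatorname{tr}(A_1A_2Z)|\le\min(K\varepsilon^2,dr\varepsilon).$$
Summing (9) therefore gives, uniformly over $\mathcal Z_K$,
$$\Big|\frac{\hat\Phi(Z)}{a_1a_2}+\operatorname{tr}(A_1A_2)-\Phi(Z)\Big|\le\frac{\Phi(Z)}2+C\Big\{\frac{d\min(K,\sqrt d)\log^2k}{k}+f_1^2+f_2^2\Big\}.$$
The term $\operatorname{tr}(A_1A_2)$ does not depend on $Z$. The claim follows from $\hat\Phi(\hat Z^K)\le\hat\Phi(Z)+1/k$. ∎

**Lemma 3.** *With probability at least $1-C/k$, the following holds. If $f_1,f_2\le c$, then for all groups $\mathcal G,\mathcal G'$ with $m(\mathcal G)\le ck$ and $\hat L_2(\hat\Theta_{\mathcal G'})\le\hat L_2(\hat\Theta_{\mathcal G})$,*
$$\ell(\hat\Theta_{\mathcal G'})\le9\ell(\mathcal G)+C\Big\{\frac{m(\mathcal G)+d\log^2k}k+f_1^2+f_2^2\Big\}.$$

*Proof.* **Counting the models.** A model depends only on the orbits of its group on pairs. Let $\mathcal H$ be a subgroup of $\mathcal G$, and put $w=m(\mathcal H)-m(\mathcal G)$. At least $w$ orbits of $\mathcal H$ fill at most half of their $\mathcal G$-orbit. Adjoining a uniform element of $\mathcal G$ to $\mathcal H$ merges each such orbit with another one with probability at least $1/2$. The number of orbits drops by at least half the number of merged orbits. Hence some element reduces $w$ to at most $3w/4$.

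Starting from the trivial group, at most $7\log d+1$ elements generate a group with the same orbits as $\mathcal G$. There are thus at most $(d!)^{7\log d+1}\le\exp(Cd\log^2k)$ models.

**A comparison inequality.** Put $\Xi_h=\Theta^{1/2}\hat\Sigma_h\Theta^{1/2}-\Pi$. Up to a constant, $\hat L_h(\Theta')=\ell(\Theta')+\operatorname{tr}\{\Xi_hH(\Theta')\}$. Suppose that $\hat L_h(\Theta')\le\hat L_h(\Theta'')$, and that $M=H(\Theta')-H(\Theta'')$ satisfies $|\operatorname{tr}(\Xi_hM)|\le\xi\|M\|_F$ with $\xi\le1/8$. By (1), each of the two matrices satisfies $\xi z\le\ell/2+2\xi^2$. The triangle inequality then gives
$$\ell(\Theta')\le3\ell(\Theta'')+8\xi^2.\tag{10}$$

To find $\xi$, note that $\|\Xi_h-(W_h-\Pi)\|_F\le Cf_h$. For fixed $M$ and $1\le v\le k$, the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives
$$\mathbb P\big[|\operatorname{tr}\{(W_h-\Pi)M\}|>C\|M\|_F\sqrt{v/k}\big]\le2e^{-v}.\tag{11}$$

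**Refitting.** On $\mathcal G$-invariant matrices, $\hat L_1$ is unchanged when $\hat\Gamma_1$ is replaced by its average over $\mathcal G$. Hence $\hat\Theta_{\mathcal G}$ minimises $\hat L_1$ among these matrices. Their images under $H$ span a space of dimension $m(\mathcal G)$. Apply (11) to a $1/2$-net of its unit sphere, with at most $5^{m(\mathcal G)}$ points, and take a union bound over the models. Then (10) yields
$$\ell(\hat\Theta_{\mathcal G})\le3\ell(\mathcal G)+C\{(m(\mathcal G)+d\log^2k)/k+f_1^2\}.$$

**Validation.** Given the first half, the matrices $\hat\Theta_{\mathcal G}$ form a fixed family. Apply (11) to all its pairs with $v=Cd\log^2k$. By (10),
$$\ell(\hat\Theta_{\mathcal G'})\le3\ell(\hat\Theta_{\mathcal G})+C(d\log^2k/k+f_2^2).$$
Combining the last two displays proves the lemma. ∎

**Proof of Theorem 2.** Apply Lemma 3 with a minimising group $\mathcal G$ and the selected group $\mathcal G'$. If some $f_h$ exceeds $c$, the same bound holds trivially for $\min(1,\ell)$. Taking expectations and using Lemma 1 gives the result. ∎

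**Proof of Theorem 1.** Let $K$ and $\mathcal C$ attain the minimum. Then $\mathcal C$ has exactly $K$ clusters, and we may assume $\ell_K\le1/20$ and $K^2\log^2k\le ck$. On the events of Lemmas 2 and 3, with $f_1,f_2\le c$, Proposition 2(ii) gives
$$\Phi(\hat Z^K)\le21\ell_K+C\{d\min(K,\sqrt d)\log^2k/k+f_1^2+f_2^2\}.$$

In one round of the fusion step, an unassigned $i$ is sent to $j$ with probability $\hat Z^K_{ij}/K$. It is therefore assigned with probability $1/K$. This has two consequences:

- All variables are assigned within the rounds with probability at least $3/4$.
- For $j\ne i$, $\mathbb P\{\pi(i)=j\}\le\hat Z^K_{ij}$. By Markov's inequality, $\sum_i\delta_{i\pi(i)}\le4\Phi(\hat Z^K)$ with probability at least $3/4$.

With probability at least $1-1/k$, both events occur in one of the repetitions. The corresponding partition $\mathcal C'$ has at most $\lceil K\log(4d)\rceil$ clusters, hence at most $CK^2\log^2k$ parameters. By Proposition 2(i), $\ell(\mathcal C')\le136\,\Phi(\hat Z^K)$. Apply Lemma 3 to $\mathcal C'$ and the selected partition, and take expectations as before. ∎

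### A.5 Proof of Theorems 3 and 4

Put $b=(\log d)^{2/3}$, $N=3\lceil4ke^b\rceil$ and $p=N/(3n)$. Under (2), $N=kd^{o(1)}$ and $p\to0$.

For a covariance matrix $\Omega$ with eigenvalues in $[1/2,2]$, define a law $\mathbb P_\Omega$ as follows. Let $\Lambda=\xi\mathbf 1+g$, where $\xi$ is standard exponential and $g\sim N(0,\Omega)$ is independent of it. With probability $p$, set $X=\exp(\Lambda)$. Otherwise set $X=-U\mathbf 1$, with $U$ uniform on $(0,1)$.

A sample of size $2n$ from $\mathbb P_\Omega$ can be simulated from $N$ independent $N(0,\Omega)$ vectors, in polynomial time and without knowing $\Omega$. The simulation fails only if more than $N$ vectors are needed, which has probability $o(1)$.

**Lemma 4.** *The law $\mathbb P_\Omega$ has continuous margins and lies in the Hüsler–Reiss domain of attraction with $\Sigma=\Pi\Omega\Pi$. For all large $d$, uniformly in $\Omega$, it satisfies $\beta^2\le1/k$.*

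*Proof.* The first claim follows from Breiman's lemma and the log-normal spectral representation of the Hüsler–Reiss distribution.

Exponential tilting gives $\mathbb P(\Lambda_i>v)=\exp\{\Omega_{ii}/2-v-h_i(v)\}$, where
$$h_i(v)=-\log\mathbb Ee^{-(g_i'-v)_+},\qquad g_i'\sim N(\Omega_{ii},\Omega_{ii}).$$
By Jensen's inequality, $0\le h_i(v)\le\mathbb E(g_i'-v)_+$. When $X=\exp(\Lambda)$, the vector $\Pi Y$ is the projection of the vector with coordinates $g_i-\Omega_{ii}/2+h_i(\Lambda_i)$.

For $q\le4k/n$, the conditioning event is $\{X=\exp(\Lambda),\ \Lambda_1>v\}$, where $\mathbb P(\Lambda_1>v)=q/p\le e^{-b}$. Since $\mathbb P(\Lambda_1>v)\ge e^{-v_+}/2$, we have $v\ge b-\log2$.

Let $\tilde g\sim N(\Omega e_1,\Omega)$ be independent of $\xi$. Comparing densities shows that, given $\Lambda_1>v$, the pair $(\Lambda_1,g)$ is distributed as $(v+\xi,\tilde g)$ conditioned on $\tilde g_1<v+\xi$. This last event fails with probability at most $e^{-cb^2}$. Resampling on failure and using Cauchy–Schwarz, we can couple the conditioned $g$ with $\tilde g$ at expected squared distance at most $Cde^{-cb^2}$.

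Since $\Lambda_i\ge v+g_i-g_1$, Gaussian tail bounds also give $\mathbb E\{h_i(\Lambda_i)^2\mid\Lambda_1>v\}\le Ce^{-cb^2}$. Finally, the projection of $(\tilde g_i-\Omega_{ii}/2)_i$ has law $N(\mu,\Sigma)$. Hence $\beta^2\le Cde^{-cb^2}$, which decays faster than any power of $d$. ∎

For an estimator $\tilde\Theta$, write $\tilde\Sigma=\tilde\Theta^+$. On $\mathcal P_K$, (1) gives
$$\ell(\tilde\Theta)\le1/20\quad\Longrightarrow\quad\|\tilde\Sigma-\Sigma\|_F^2\le16z^2\le48\,\ell(\tilde\Theta).\tag{12}$$

**Proof of Theorem 3.** For eigenvalues in $[1/2,2]$, the Kullback–Leibler divergence between two Gaussian samples of size $N$ is at most $CN\|\Omega-\Omega'\|_F^2$. We use two families.

First, random choice gives $e^{cd}$ sign vectors $\sigma$ with $|\mathbf 1^\top\sigma|\le d/4$ and pairwise inner products at most $d/4$ in absolute value. Take $\Omega=I+\tau\sigma\sigma^\top$ with $\tau d=c\min(1,\sqrt{d/N})$. These are two-block models, and their matrices $\Sigma$ are at Frobenius distance at least $\tau d$ from each other.

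Second, suppose $K^2\ge d$ and put $m=\lfloor K/2\rfloor$. The Varshamov–Gilbert bound gives $e^{cm^2}$ symmetric sign matrices $B$ on the first $m$ coordinates, at pairwise Frobenius distance at least $cm$. Take $\Omega=I+\tau B$ with $\tau m=c\min(1,m/\sqrt N)$. These models have at most $m+1\le K$ clusters. Since $m\le d/2$, the map $B\mapsto\Pi B\Pi$ reduces distances by at most a factor two.

In both families, the divergences are at most a small multiple of the logarithm of the cardinality. By Fano's inequality and the simulation above, every rule for identifying $\Omega$ from the $2n$ observations has maximal error probability at least $1/4$. Apply this to the rule that selects the matrix $\Sigma$ closest to $\tilde\Sigma$. With (12), we obtain $\mathcal R(\tilde\Theta)\ge c\min\{1,(d+K^2)/N\}$. ∎

**Proof of Theorem 4.** Suppose that such an estimator exists. Choose a rational $0<\nu<1/4$ with $2\nu(1+a)<\epsilon$, and put
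$$J=\min(K-1,\lfloor\sqrt d\rfloor),\qquad s=\lfloor d^{1/2-\nu}\rfloor,\qquad t=\lfloor N^{1/2-\nu}\rfloor,\qquad\tau=\frac{t}{N\log^2d}.$$
Then $Js=o(d)$ and $\tau s\le1$. Moreover,
$$d^{1-\epsilon}\min(K,\sqrt d)/k=o(Js^2\tau^2).\tag{13}$$
Consider a planted clique instance with $d-(J-1)s$ rows, $N$ columns and planted size $s\times t$. It is covered by Assumption 1 with exponent $\nu/2$. We build a test and first analyse it under the alternative, with planted rows $S$ and planted columns $S'$.

**Step 1: Gaussian entries.** Draw $g\sim N(0,I_N)$ and put $\lambda=|g|\sqrt{\tau/t}$. With probability $1-o(1)$, $\lambda\le2/\log d$. Let $\varphi_\lambda$ be the $N(\lambda,1)$ density. Replace each one by a draw from $\varphi_\lambda$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\lambda)_+$, obtained by rejection from $\varphi_0$.

The negative part of $2\varphi_0-\varphi_\lambda$ has mass at most $e^{-c\log^2d}$. A fair bit is therefore mapped to within this total variation distance of $N(0,1)$. The whole matrix is within $o(1)$ of $\lambda\mathbf 1_S\mathbf 1_{S'}^\top+G$, where $G$ has independent standard normal entries.

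**Step 2: rotation.** Multiply on the right by an independent Haar orthogonal matrix $O$. The matrix $GO$ is standard Gaussian and independent of $(g,O)$, while $\lambda O^\top\mathbf 1_{S'}\sim N(0,\tau I_N)$. Given $S$, the columns are now independent $N(0,I+\tau\mathbf 1_S\mathbf 1_S^\top)$ vectors.

**Step 3: further clusters.** Append $J-1$ independent groups of $s$ rows, each with independent $N(0,I_s+\tau\mathbf 1\mathbf 1^\top)$ columns. Permute all $d$ rows uniformly at random. Up to total variation $o(1)$, we obtain $N$ independent vectors with covariance
$$\Omega=I+\tau\sum_{j=1}^J\mathbf 1_{S_j}\mathbf 1_{S_j}^\top.$$
Here $S_1,\dots,S_J$ are uniformly distributed disjoint sets of size $s$, and $S_1$ is the image of $S$. Given the vectors and the unordered family of sets, $S_1$ is uniform in that family. By Lemma 4, $\mathbb P_\Omega\in\mathcal P_K$. Simulate $2n$ observations from it and compute $\tilde\Sigma$.

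**Step 4: decoding.** The entry $(\Sigma-\Pi)_{il}$ equals $\tau\{1+o(1)\}$ if $i$ and $l$ lie in the same $S_j$, and is $o(\tau)$ otherwise. Let $\hat S_i=\{l:(\tilde\Sigma-\Pi)_{il}>\tau/2\}$. By (12) and (13), with probability $1-o(1)$,
$$\sum_j\sum_{i\in S_j}|\hat S_i\,\triangle\,S_j|\le16\,\tau^{-2}\|\tilde\Sigma-\Sigma\|_F^2=o(Js^2).$$
All but $o(J)$ of the sets $S_j$ then contain an index $i$ with $|\hat S_i\triangle S_j|\le s/10$. By the symmetry noted in Step 3, $S_1$ does so with probability $1-o(1)$.

**Step 5: the test.** Let $R_i$ be the set of rows of the original instance whose images lie in $\hat S_i$. Reject the null hypothesis if, for some $i$, we have $|R_i|\ge0.9s$ and at least $t$ columns of the original matrix have a proportion of ones of at least $3/4$ on $R_i$.

Under the alternative, take the index $i$ from Step 4. Every column of $S'$ has a proportion of ones of at least $9/11$ on $R_i$, so the test rejects with probability $1-o(1)$. Under the null hypothesis, Hoeffding's inequality and a union bound over all sets of rows and columns bound the rejection probability by
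$$\sum_{r\ge0.9s}d^rN^te^{-rt/8}.$$
This tends to zero because $s$ and $t$ grow as powers of $d$. The test runs in polynomial time, which contradicts Assumption 1. ∎
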